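# REACHABLE EQUILIBRIA IN NORMAL-FORM GAMES

Claude

*Autonomous unpublished manuscript*

A population state is *reachable* if it is the limit of a solution that starts with all strategies present. Under monotonic selection every reachable state is a Nash equilibrium. This paper asks whether reachable states exist. For every finite game and every monotonic selection dynamics with semialgebraic growth rates, such as the replicator dynamics, we show that each equilibrium component of nonzero index contains one. So does each face spanned by a set closed under rational behavior. For the same dynamics, the index of a Lyapunov stable component equals its Euler characteristic. Both results fail for certain infinitely differentiable aggregate monotonic dynamics in $2\times2\times2$ games. The proofs combine fixed point arguments with the theorems of Aschenbrenner, van den Dries, and van der Hoeven on Hardy fields.

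KEYWORDS: Evolution, replicator dynamics, reachability, index, Lyapunov stability.

## 1. INTRODUCTION

THE EVOLUTIONARY ARGUMENT FOR NASH EQUILIBRIUM is conditional. If all strategies are initially present, and if the population state converges, then the limit is an equilibrium. Ritzberger and Weibull (1995), henceforth RW, call such limits *reachable*. Convergence can fail from some, or even almost all, initial states (Hart and Mas-Colell (2003), Viossat (2014), Milionis et al. (2023)). Can it fail from *every* interior state? In such a game the argument would be vacuous.

The question has a sharper form in RW's setting. They prove that a face spanned by a set closed under rational behavior (a *curb* set) contains an essential component of equilibria. In their Example 4, however, only a line segment of interior states is known to be attracted to such a face, and simulated solutions move away from it. Could even that segment disappear in some other game?

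For the replicator dynamics, linearization settles the matter at a quasi-strict equilibrium. All equilibria of generic games are quasi-strict (Harsanyi (1973)), and every two-player game has at least one such equilibrium (Norde (1999)). With three players there may be none. The equilibria may then form degenerate continua on the boundary of the state space, surrounded by cycles and by other rest points. We know of no earlier existence result for this case.

Our main result, Theorem 1, covers all finite games and all monotonic selection dynamics whose growth rates are semialgebraic. It says that every component of nonzero index contains a reachable equilibrium. Consequently every game, and every face spanned by a curb set, contains one. Together with a theorem of Govindan and Wilson (2005), this characterizes the components of nonzero index by a robust form of reachability. The theorem provides one solution, which may be constant if the component contains a completely mixed equilibrium. It does not provide a basin of positive measure.

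The same method, with time reversed, strengthens the known link between evolutionary and strategic stability. Swinkels (1993) and RW derive strategic stability from asymptotic stability, and Demichelis and Ritzberger (2003) show that the index of an asymptotically stable component is its Euler characteristic. But asymptotic stability is scarce: in the replicator dynamics a single equilibrium has it only if it is strict. Theorem 2 shows that, for semialgebraic monotonic dynamics, *Lyapunov* stability suffices for the index formula.

Neither theorem is purely topological. We construct a three-player game and a $C^\infty$ aggregate monotonic dynamics in which no interior solution converges. Reversing the payoffs yields an isolated equilibrium that is Lyapunov stable but inessential.

The closest mathematical work concerns isolated zeros of vector fields. Brunella (1998) finds an orbit tending, in one time direction, to any isolated zero of an analytic field in dimension three. A recent preprint (arXiv:2612.25643, Corollary 8.4) does so for polynomial fields in every odd dimension, and its orbit lies, like ours, in a Hardy field after a change of time. We therefore claim no novelty for the use of Hardy fields, nor for the case of Theorem 2 in which the set is a single interior point. What is needed here is different: the rest points are not isolated, the relevant index counts only those that are equilibria, and the orbit in Theorem 1 must avoid the invariant boundary on which its limit lies. For smooth fields, Bonatti and Villadelprat (2002) show that stable zeros can have any index in dimension three or more. Our counterexample produces such behavior within the sign constraints of a game, using a trap in the spirit of Wilson (1966).

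Section 2 fixes notation, and Section 3 records what is known about single equilibria. Section 4 introduces the correspondences on which the proofs rest. The theorems are in Section 5 and the examples in Section 6. Section 7 lists open problems. Two longer proofs are in the Appendix.

## 2. NOTATION AND DEFINITIONS

### 2.1. The Game

Let $\Gamma$ be a finite game with pure strategy sets $S_i$, expected payoffs $U_i$, and polyhedron of mixed strategy combinations $\Delta\subset\mathbb R^d$, where $d=\sum_i|S_i|$. The weight of strategy $s_i^k$ in $\sigma$ is $\sigma_i^k$, and $\operatorname{int}(\Delta)$ is the set on which all weights are positive. The mixed best-reply correspondence is $\tilde\beta$.

A nonempty product set $X$ of pure strategies spans a face $\Delta(X)$. It is *curb* if $\tilde\beta(\Delta(X))\subset\Delta(X)$. This includes every set closed under one of RW's behavior correspondences. An equilibrium is *quasi-strict* if it uses all its pure best replies.

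A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. The Nash equilibria form finitely many compact, connected, semialgebraic *components*.

We use the standard fixed point index (McLennan (2018)). It is defined for a compact $W\subset\Delta$ and a u.h.c. correspondence $W\to\Delta$ with nonempty compact contractible values and no fixed point on the boundary of $W$ relative to $\Delta$. It has the following properties.

- It is additive, vanishes if there is no fixed point, and equals one for a constant map into the interior of $W$.
- It is unchanged by homotopies without boundary fixed points, and by passing to a correspondence whose graph lies in a sufficiently small neighborhood of the original graph.
- For a continuous self-map of a triangulable $W$ it equals the Lefschetz number.

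The *index* $\operatorname{ind}(C)$ of a component $C$ is the index of $\tilde\beta$ on a small neighborhood of $C$ (cf. Ritzberger (1994)). The indices of all components sum to one. A component of nonzero index is *essential*: all nearby games have equilibria near it. The Euler characteristic is denoted by $\chi$.

### 2.2. Dynamics

Write $\circ$ for the coordinatewise product. A *regular selection dynamics* is a system

$$\dot\sigma=V(\sigma)=\sigma\circ f(\sigma),$$

where $f:\Delta\to\mathbb R^d$ is Lipschitz and $\sigma_i\cdot f_i(\sigma)=0$ for all $i$. Its solutions are denoted by $\sigma(t,\sigma^o)$. It is *monotonic* if

$$U_i(\sigma_{-i},s_i^k)<U_i(\sigma_{-i},s_i^h)\iff f_i^k(\sigma)<f_i^h(\sigma)$$

for all $i,k,h,\sigma$. It is *aggregate monotonic* if the corresponding equivalence holds for all pairs of mixed strategies. Under monotonicity the pure best replies are the strategies with maximal growth rate. Hence $\sigma$ is an equilibrium if and only if $f(\sigma)\le0$ coordinatewise.

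The dynamics is *semialgebraic* if $f$ is. Examples are the replicator dynamics, $f_i^k(\sigma)=U_i(\sigma_{-i},s_i^k)-U_i(\sigma)$, and, when payoffs are positive, its payoff-normalized version, in which this difference is divided by $U_i(\sigma)$.

DEFINITION: A state $\sigma^*$ is *reachable* if $\sigma(t,\sigma^o)\to\sigma^*$ as $t\to\infty$, for some $\sigma^o\in\operatorname{int}(\Delta)$.

DEFINITION: A closed invariant set $A$ is *Lyapunov stable* if each neighborhood of $A$ contains all forward orbits that start in some smaller neighborhood.

A solution is *non-oscillating* if the sign of every real polynomial in $\sigma$ is eventually constant along it. In particular, each player's payoff ranking of her strategies eventually stops changing.

## 3. POINT-WISE REACHABILITY

The following facts are known. Part (a) is RW's Proposition 1(b). Part (b) belongs to the standard theory of saturated rest points (cf. Hofbauer and Sigmund (1988)).

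PROPOSITION 1: (a) *In a monotonic selection dynamics every reachable state is a Nash equilibrium.*

(b) *In the replicator dynamics every quasi-strict equilibrium is reachable.*

To see (b), note that the linearization acts on the shares of the unused strategies by a negative diagonal matrix. The stable subspace therefore projects onto the space of these shares, and the stable manifold contains nearby states at which they are all positive.

Without quasi-strictness, even the unique perfect equilibrium of a game can be unreachable (Example 1). So we turn to components.

## 4. RADIAL CORRESPONDENCES

Suppose that, along a curve, each of finitely many polynomials behaves like a power of the parameter. After a change of time, the logarithm of each ratio of these polynomials then grows at a rate approximately equal to itself. We impose this as a condition on a velocity at a single state. The condition is convex, which makes it suitable for fixed point arguments.

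Fix a semialgebraic regular selection dynamics and a nonempty, closed, invariant, semialgebraic set $A\subset\Delta$. Fix also a continuous semialgebraic function $\rho:\mathbb R^d\to\mathbb R_+$ with zero set $A$. Put

$$\xi(\sigma)=(\sigma,f(\sigma),\rho(\sigma)),\qquad Z=\xi(\Delta)\subset\mathbb R^{2d+1}.$$

Vectors in $\mathbb R^{2d+1}$ are written $r=(r_\sigma,r_f,r_\rho)$, and $r_i^k$ denotes a coordinate of $r_\sigma$. A *test set* is a finite set $P$ of real polynomials on $\mathbb R^{2d+1}$ that contains $1$ and the coordinate functions.

DEFINITION: Let $P$ be a test set, $N\ge1$, and $M\in[1,\infty]$. A vector $r$ is *$(P,N,M)$-radial at $\sigma$* if, for all $p,q\in P$,

$$p=0\ \Rightarrow\ \dot p=0,\tag{1}$$

$$0<|p|\le|q|\ \Rightarrow\ \min\{\ell,M\}-N\le\frac{\dot q}{q}-\frac{\dot p}{p}\le\ell+N.\tag{2}$$

Here polynomials are evaluated at $\xi(\sigma)$, $\dot p=\nabla p\cdot r$, and $\ell=\ln|q/p|$.

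The radial vectors at $\sigma$ form a convex set, and lowering $M$ weakens the requirement.

LEMMA 1: *For every test set $P$ there is $N\ge1$ with the following property. For each $M\in[1,\infty]$ there is a u.h.c. correspondence $\mathcal R:\Delta\to\mathbb R^{2d+1}$, with nonempty compact convex values, such that:*

(a) *Every $r\in\mathcal R(\sigma)$ is $(P,N,M)$-radial at $\sigma$.*

(b) *Every $r\in\mathcal R(\sigma)$ satisfies $\sum_kr_i^k=0$ for all $i$. If $\rho$ is $C^1$, then also $r_\rho=\nabla\rho(\sigma)\cdot r_\sigma$.*

(c) *If $M<\infty$, there is a u.h.c. correspondence $\mathcal G:\Delta\to\mathbb R^d$, with nonempty compact convex values, such that*

$$\{r_\sigma: r\in\mathcal R(\sigma)\}=\{\sigma\circ g: g\in\mathcal G(\sigma)\}.$$

PROOF: The set $Z$ is compact and semialgebraic. We apply uniformization and reduction to normal crossings (Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9)). They give finitely many analytic maps $\pi$ into $Z$, each defined near a cube $[-1,1]^m$, such that the images of the cubes cover $Z$. Moreover, on each cube, each of the functions $p(\pi(u))$ and $(p-q)(\pi(u))$, for $p,q\in P$, is either identically zero or a monomial in $u$ times a nowhere vanishing analytic function. The exponent vectors of any two nonzero $p(\pi(u))$ and $q(\pi(u))$ are then comparable coordinatewise (ibid., Lemma 4.7).

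On each cube define a continuous vector field $\vartheta$ by

$$\vartheta_j(u)=-u_j\,a(u_j),\qquad a(s)=\min\{\ln(1/|s|),M\},$$

with $\vartheta_j=0$ when $u_j=0$. Note that $|\vartheta_j|\le1$. Let $\mathcal R(\sigma)$ be the convex hull of the vectors $D\pi(u)\vartheta(u)$, taken over all cubes and all $u$ with $\pi(u)=\xi(\sigma)$. By compactness, $\mathcal R$ is u.h.c. with nonempty compact values. Each generating vector is the velocity of a curve in $Z$, which gives (b).

By convexity it suffices to check (a) for a generating vector. Suppose $p(\pi(u))=e(u)u^\alpha$ with $e$ nowhere zero. Since $\vartheta$ is tangent to the coordinate hyperplanes, (1) holds. Where $p\neq0$,

$$\frac{\dot p}{p}=\frac{\nabla e\cdot\vartheta}{e}-\sum_{j:\,\alpha_j>0}\alpha_j\,a(u_j).\tag{3}$$

Let $c$ bound $|\ln|e||$ and $|\nabla e\cdot\vartheta/e|$ for the finitely many functions $e$ that occur. It can be chosen independently of $M$.

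Now let $0<|p|\le|q|$ at $\pi(u)$, and let $\nu$ be the exponent vector of $p$ minus that of $q$. Summing over the $j$ with $\nu_j\ne0$, put

$$L=\sum\nu_j\ln(1/|u_j|),\qquad L_M=\sum\nu_j\,a(u_j).$$

Then $|\ell-L|\le2c$ and $|\dot q/q-\dot p/p-L_M|\le2c$. If $\nu\ge0$, then $\min\{L,M\}\le L_M\le L$, because the $\nu_j$ are integers. If $\nu\le0$, then $\ell\ge0$ gives $-2c\le L\le L_M\le0$. In both cases (2) holds with $N=6c+1$.

Finally, let $M<\infty$. The right side of (3) is then continuous on the whole cube. For $p=\sigma_i^k$ call it $g_i^k(u)$, and put $g_i^k=0$ if this coordinate vanishes identically on the cube. Taking convex hulls of the vectors $g(u)$ as before gives (c). *Q.E.D.*

The next result turns radial velocities at separate states into one solution.

PROPOSITION 2: *Let $Y$ be $\Delta$ or $\operatorname{int}(\Delta)$, and let $\varepsilon\in\{1,-1\}$. Suppose that for every test set $P$ there is $N$ such that, for every finite $M\ge1$, there are $\sigma\in Y$, $\lambda>0$, and a $(P,N,M)$-radial vector $r$ at $\sigma$ with*

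$$0<\rho(\sigma)\le1/M,\qquad\varepsilon V(\sigma)=\lambda r_\sigma.$$

*Then, for some $\sigma^o\in Y\setminus A$, the curve $\sigma(\varepsilon t,\sigma^o)$ is non-oscillating and converges to a point of $A$ as $t\to\infty$.*

PROOF: See Appendix.

## 5. SET-WISE REACHABILITY AND STABILITY

We obtain the states required by Proposition 2 as logit equilibria (McKelvey and Palfrey (1995)) with a bounded, state-dependent bias.

THEOREM 1: *For any finite game and any semialgebraic monotonic selection dynamics, every component of nonzero index contains a reachable equilibrium. The solution that reaches it can be chosen non-oscillating.*

PROOF: Let $A$ be the component. If $A$ meets $\operatorname{int}(\Delta)$, take a constant solution. Otherwise let $\rho$ be the distance to $A$. We verify the hypothesis of Proposition 2 with $Y=\operatorname{int}(\Delta)$ and $\varepsilon=1$.

Given $P$, take $N$ from Lemma 1, and take the correspondence $\mathcal R$ that belongs to the value $M=\infty$. Let $\sigma$ be interior and $r\in\mathcal R(\sigma)$. Applying (2) with $p=\sigma_i^k$ and $q=1$ gives

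$$r_i^k/\sigma_i^k=\ln\sigma_i^k+b_i^k,\qquad|b_i^k|\le N.$$

Let $B(\sigma)$ be the set of vectors $b$ obtained in this way. For noninterior $\sigma$ put $B(\sigma)=[-N,N]^d$. Then $B$ is u.h.c. on $\Delta$, with nonempty compact convex values. For $\lambda>0$ let $\Phi_\lambda(\sigma)$ consist of the states $\tau$ given by

$$\tau_i^k=\frac{\exp\big(f_i^k(\sigma)/\lambda-b_i^k\big)}{\sum_h\exp\big(f_i^h(\sigma)/\lambda-b_i^h\big)},\qquad b\in B(\sigma).$$

This correspondence is u.h.c. Its value at $\sigma$ is homeomorphic to the image of $B(\sigma)$ modulo player-specific constants. That image is compact and convex, so the value is contractible.

Suppose $\lambda_n\to0$, $\tau_n\in\Phi_{\lambda_n}(\sigma_n)$, and $(\sigma_n,\tau_n)\to(\sigma,\tau)$. Since $B$ is bounded, $\tau_i$ uses only strategies that maximize $f_i^k(\sigma)$. By monotonicity, $\tau\in\tilde\beta(\sigma)$. Hence, for small $\lambda$, the graph of $\Phi_\lambda$ lies in any given neighborhood of the graph of $\tilde\beta$.

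Given a finite $M$, choose $\delta\in(0,1/M]$ such that $W=\{\sigma\in\Delta:\rho(\sigma)\le\delta\}$ contains no equilibrium outside $A$. For small $\lambda$ the index of $\Phi_\lambda$ on $W$ is $\operatorname{ind}(A)\ne0$. So there is a fixed point $\sigma\in W$. It is interior, and therefore $0<\rho(\sigma)\le1/M$.

Taking logarithms in the fixed point equation gives $r\in\mathcal R(\sigma)$ and constants $c_i$ with

$$f_i^k(\sigma)/\lambda=\ln\sigma_i^k+b_i^k+c_i=r_i^k/\sigma_i^k+c_i.$$

Multiply by $\sigma_i^k$ and sum over $k$. By Lemma 1(b), $c_i=0$. Thus $V(\sigma)=\lambda r_\sigma$, and Proposition 2 applies. *Q.E.D.*

COROLLARY 1: *In any semialgebraic monotonic selection dynamics, every face spanned by a curb set contains a reachable equilibrium. In particular, every finite game has one.*

PROOF: If $X$ is curb, then $\tilde\beta$ maps a neighborhood of $\Delta(X)$ into $\Delta(X)$ (RW, Lemma 2). On that neighborhood, the linear homotopy from $\tilde\beta$ to a constant in $\Delta(X)$ has fixed points only in $\Delta(X)$. So the equilibria in this face form a union of components of total index one, and one of these components has nonzero index. *Q.E.D.*

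REMARK 1: The proof of Theorem 1 does not use multilinearity. It applies to any semialgebraic regular selection dynamics, with best replies replaced by strategies of maximal growth rate. Thus the single-population replicator dynamics of any symmetric two-player game also has an interior solution that converges to a symmetric equilibrium.

Components of index zero may contain reachable states (Example 2), but not robustly. An *enlargement* of $\Gamma$ adds finitely many mixed strategies as new pure strategies. Each of its states reduces to a state in $\Delta$. A *$\delta$-perturbation* changes each payoff by at most $\delta$.

Govindan and Wilson (2005) show that enlargements preserve the index. They also show that $\operatorname{ind}(C)\neq0$ if and only if, for every neighborhood of $C$, there is $\delta>0$ such that every $\delta$-perturbation of every enlargement has an equilibrium that reduces into that neighborhood.

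COROLLARY 2: *A component $C$ has nonzero index if and only if the following holds. For every neighborhood $\mathcal U$ of $C$ there is $\delta>0$ such that, in every $\delta$-perturbation of every enlargement, some interior solution of the replicator dynamics converges to a state that reduces into $\mathcal U$.*

PROOF: The "if" part follows from Proposition 1(a) and the cited theorem. Conversely, shrink $\mathcal U$ to an open set whose closure contains no equilibrium outside $C$. Choose $\delta$ such that, at each boundary point of $\mathcal U$, some player gains more than $2\delta$ by deviating. No equilibrium of a $\delta$-perturbation of an enlargement reduces to such a point. By homotopy, the equilibria that reduce into $\mathcal U$ have total index $\operatorname{ind}(C)$. Apply Theorem 1 to the perturbed game. *Q.E.D.*

We now reverse time. Call a closed set $A\subset\Delta$ *separated* if each component is either contained in $A$ or disjoint from it. In that case let $\operatorname{ind}(A)$ be the sum of the indices of the components in $A$. Rest points that are not equilibria may accumulate at a separated set. The finite truncation level $M$ in Lemma 1 is what allows us to handle them.

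THEOREM 2: *Consider any finite game and any semialgebraic monotonic selection dynamics. Let $A$ be nonempty, closed, invariant, semialgebraic, and separated. If $\operatorname{ind}(A)\ne\chi(A)$, then some solution in $\Delta\setminus A$ converges to a point of $A$ as $t\to-\infty$. In particular, if $A$ is Lyapunov stable, then $\operatorname{ind}(A)=\chi(A)$.*

PROOF: A closed semialgebraic set can be written $A=\bigcup_j\bigcap_l\{p_{jl}\ge0\}$ with finitely many polynomials (Bochnak, Coste, and Roy (1998, Theorem 2.7.2)). Put

$$\rho=\prod_j\sum_l\min\{p_{jl},0\}^2.$$

This function is $C^1$, semialgebraic, and has zero set $A$. We verify the hypothesis of Proposition 2 with $Y=\Delta$ and $\varepsilon=-1$.

Given $P$, take $N$ from Lemma 1. It suffices to consider finite $M>N$. Let $\mathcal R$ and $\mathcal G$ be the associated correspondences. For $0<\delta<\min\{1/M,e^{-N}\}$ put

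$$W=\{\sigma\in\Delta:\rho(\sigma)\le\delta\},\qquad F=\{\sigma\in\Delta:\rho(\sigma)=\delta\}.$$

Take $\delta$ so small that $W\setminus A$ contains no equilibrium and $W$ is homotopy equivalent to $A$ (Durfee (1983)). By Lemma 1(b), and by (2) with $p=\rho$ and $q=1$,

$$\nabla\rho(\sigma)\cdot(\sigma\circ g)<0\qquad\text{for }\sigma\in F,\ g\in\mathcal G(\sigma).\tag{4}$$

We claim that, for some $\sigma\in F$, $g\in\mathcal G(\sigma)$, and $s\in[0,1]$,

$$(1-s)f(\sigma)+sg\le0.\tag{5}$$

The claim suffices. Indeed, for each player the left side of (5) has $\sigma_i$-average zero, so $(1-s)V(\sigma)+s\,\sigma\circ g=0$. We have $s\ne0$ because $F$ contains no equilibrium, and $s\ne1$ by (4). Thus $-V(\sigma)=\lambda r_\sigma$ with $\lambda=s/(1-s)$ and $r\in\mathcal R(\sigma)$.

Suppose the claim is false. The pairs $(\sigma,g)\in F\times\mathbb R^d$ that violate the inequality in (4), or satisfy (5) for some $s$, form a closed set disjoint from the graph of $\mathcal G$. Since $\mathcal G$ is u.h.c. and convex-valued, its graph can be approximated by that of a continuous function. Subtracting player-wise averages, we obtain a continuous $g:\Delta\to\mathbb R^d$ whose graph avoids this closed set and which satisfies $\sigma_i\cdot g_i(\sigma)=0$.

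For any continuous $y:\Delta\to\mathbb R^d$ with $\sigma_i\cdot y_i(\sigma)=0$, consider Nash's map

$$T_y(\sigma)_i^k=\frac{\sigma_i^k+\max\{y_i^k(\sigma),0\}}{1+\sum_h\max\{y_i^h(\sigma),0\}}.$$

Unless $y(\sigma)\le0$, we have $y(\sigma)\cdot(T_y(\sigma)-\sigma)>0$. Also let $J_\eta(\sigma)=\sigma+\eta\,\sigma\circ g(\sigma)$, which maps $\Delta$ into itself for small $\eta>0$. None of the following homotopies has a fixed point on $F$.

- The linear homotopy from $\tilde\beta$ to $T_f$. On $F$, both displacements have positive inner product with $f(\sigma)$.
- The homotopy $T_{(1-s)f+sg}$ from $T_f$ to $T_g$. A fixed point would satisfy (5).
- The linear homotopy from $T_g$ to $J_\eta$. On $F$, both displacements have positive inner product with $g(\sigma)$, because $\sigma\circ g(\sigma)\ne0$ there.

So $J_\eta$ has index $\operatorname{ind}(A)$ on $W$. By (4) and compactness, $J_\eta$ maps $W$ into itself for all sufficiently small $\eta\ge0$. It is therefore homotopic to the identity of $W$, and its index is the Lefschetz number $\chi(W)=\chi(A)$. This contradiction proves the claim.

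Proposition 2 now gives $\sigma^o\notin A$ whose backward orbit converges to a point of $A$. States arbitrarily close to $A$ are thus carried to $\sigma^o$, so $A$ is not Lyapunov stable. *Q.E.D.*

Faces have Euler characteristic one, so the two theorems give:

COROLLARY 3: *In any semialgebraic monotonic selection dynamics:*

(a) *A Lyapunov stable component with nonzero Euler characteristic is essential and contains a reachable equilibrium.*

(b) *A separated Lyapunov stable face contains an essential component with a reachable equilibrium.*

Part (b) is the counterpart, for Lyapunov stability, of RW's Corollary 4.

## 6. EXAMPLES

EXAMPLE 1: In Theorem 1 the component cannot be replaced by a strategically stable set in the sense of Kohlberg and Mertens (1986). The reason is the familiar survival of weakly dominated strategies (cf. Weibull (1995)).

In a $2\times2$ game, let player 2 earn 1 from $L$ and 0 from $R$. Let player 1, with strategies $T$ and $B$, earn 0 at $(B,R)$ and 1 otherwise. Along an interior solution of any monotonic dynamics, the share of $R$ decays exponentially. By Lipschitz continuity, the difference between the growth rates of $T$ and $B$ is at most a constant times this share. So $B$ keeps a positive share in the limit. The only strategically stable set, $\{(T,L)\}$, is not reachable.

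EXAMPLE 2: In an entry game, let $x$ be the probability of entry and $y$ the probability that the incumbent yields. Let the gain from entering be $2y-1$, and the gain from yielding be $x$. The equilibria are the strict equilibrium $(1,1)$ and the segment $C=\{x=0,\ y\le1/2\}$. Hence $\operatorname{ind}(C)=0$ and $\chi(C)=1$.

The points of $C$ with $0<y<1/2$ are quasi-strict, and so reachable in the replicator dynamics. By Theorem 2, some solution also emanates from $C$. Near $(0,0)$ the share $x$ decays exponentially while $|\dot y|\le x$, so this vertex is a Lyapunov stable face. Separation is therefore needed in Corollary 3(b).

EXAMPLE 3: Three players have two strategies each. Let $x_i$ be the weight on player $i$'s second strategy, and put

$$a=4x_1-2,\qquad b=4x_2-2,\qquad w=x_3.$$

In the game $\Gamma^+$ all first strategies pay zero, and the second strategies of players 1, 2, and 3 pay

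$$w-b,\qquad a-w,\qquad-a.$$

Let $\Gamma^-$ have the opposite payoffs, and let $e$ be the state $a=b=w=0$.

For fixed $w$, players 1 and 2 face a matching pennies game whose only equilibrium is $a=b=w$. It follows that $e$ is the unique equilibrium of $\Gamma^+$. It is not quasi-strict, but by Theorem 1 it is reachable in every semialgebraic monotonic dynamics.

In $\Gamma^-$ there are two equilibria, $e$ and $a=b=w=1$. Any bonus to player 3's second strategy leaves only the latter. So $e$ is inessential, and by Theorem 2 it is unstable in every semialgebraic monotonic dynamics.

Smoothness is not enough for either conclusion.

PROPOSITION 3: *There are $C^\infty$ functions $\omega_i$ on $\Delta$, positive except at $e$, such that*

$$f_i^k(\sigma)=\omega_i(\sigma)\big[U_i(\sigma_{-i},s_i^k)-U_i(\sigma)\big]$$

*defines an aggregate monotonic dynamics in each of the two games, and:*

(a) *In $\Gamma^-$ the isolated inessential equilibrium $e$ is Lyapunov stable.*

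(b) *In $\Gamma^+$ no interior solution converges.*

PROOF: See Appendix.

## 7. DIRECTIONS FOR FURTHER RESEARCH

The speeds in Proposition 3 vanish at the equilibrium. Does Theorem 1 hold for smooth speeds bounded away from zero? Can the dimension of the set of initial states that converge to a component be bounded below in terms of the game? Is there a version for sign-preserving dynamics that are not monotonic? Finally, our solutions come from a transfer principle. A direct construction, even for the replicator dynamics alone, might show which equilibria in a component are reached, and how fast.

## APPENDIX

We first state the results used from Aschenbrenner, van den Dries, and van der Hoeven (2017, 2024), henceforth ADH.

Let $K$ be an ordered field with a derivation $h\mapsto h'$ and a convex subring $\mathcal O$. For $g\neq0$ write $h\prec g$ if $h/g$ lies in the maximal ideal of $\mathcal O$, and put $g^\dagger=g'/g$. Then $K$ is a *pre-$H$-field* if

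$$h>\mathcal O\ \Rightarrow\ h'>0,\qquad\qquad h\in\mathcal O,\ 0\ne g\prec1\ \Rightarrow\ h'\prec g^\dagger.\tag{6}$$

These conditions are preserved when the derivation is multiplied by a positive element. The derivation is *small* if $h\prec1$ implies $h'\prec1$. The *$H$-closed fields* are a particular class of pre-$H$-fields, namely the Liouville closed, $\omega$-free, newtonian $H$-fields.

A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. It is ordered by eventual sign, and $\mathcal O$ consists of its bounded germs. Maximal Hardy fields exist, contain $\mathbb R$ and the identity $t$, and are closed under exponentiation.

**(H1)** Every pre-$H$-field extends to an $H$-closed field (ADH (2017, Sections 10.5 and 16.4)).

**(H2)** The first-order theory of $H$-closed fields with small derivation is complete (ibid., 16.6.3). It eliminates quantifiers once symbols are added for inversion and for the following two predicates (ibid., 16.0.1):

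$$\Lambda(c):\ \exists y\,(1\prec y,\ c=-y^{\dagger\dagger}),\qquad\Omega(c):\ \exists y\,(y\ne0,\ 4y''+cy=0).$$

**(H3)** Every maximal Hardy field is $H$-closed with small derivation (ADH (2024, Introduction and Theorem 11.19)).

LEMMA 2: *Let $K$ be a pre-$H$-field that contains $\mathbb R$ as a subfield of constants and has an element $\tau>\mathcal O$ with $\tau'=1$. Consider a finite Boolean combination of real polynomial equations and inequalities in finitely many unknowns and their derivatives. If it has a solution in $K$, then it has a solution in every maximal Hardy field.*

PROOF: Extend $K$ to an $H$-closed field $L$. Applying (6) with $g=1/\tau$ shows that $L$ has small derivation. Let $H$ be a maximal Hardy field.

For constants $c$ of $H$, both $\Lambda(c)$ and $\Omega(c)$ are equivalent to $c\le0$. For $\Lambda$, take $y=\exp(e^{-ct})$ if $c<0$ and $y=e^t$ if $c=0$. If $c>0$, then $y^{\dagger\dagger}=-c$ forces $y$ to be bounded. For $\Omega$, there is an exponential solution if $c\le0$, while all nonzero solutions oscillate if $c>0$.

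By completeness the same equivalences hold in $L$. Hence $\mathbb R$ is a common substructure of $L$ and $H$ in the enlarged language. By quantifier elimination, $L$ and $H$ satisfy the same sentences with real parameters. *Q.E.D.*

PROOF OF PROPOSITION 2: *Step 1: A limiting state.* Let $\exp_j$ be the $j$th iterate of the exponential function. For each test set $P$ and integer $j\ge1$, take $N=N(P)$ and $M=\exp_j(N)$, and choose $\sigma,\lambda,r$ as in the hypothesis.

On the set of pairs $(P,j)$ take an ultrafilter containing every set $\{(P,j):P\supset P_0,\ j\ge j_0\}$. Let $\mathbb R^*$ be the corresponding ultrapower of the real exponential field. Our choices define elements and vectors over $\mathbb R^*$, again denoted by $N,M,\lambda,\sigma,r$, and $\xi=\xi(\sigma)$. By Łoś's theorem they satisfy the relations in the hypothesis, and they satisfy (1) and (2) for *all* real polynomials $p,q$. Put

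$$\mathcal O^*=\{z\in\mathbb R^*:|z|\le\exp_j(N)\text{ for some }j\in\mathbb N\}.$$

This is a convex subring. It contains $\mathbb R$ and $N$, it is closed under exponentiation, and $M>\mathcal O^*$. Let $K=\mathbb R(\xi)\subset\mathbb R^*$ and $\mathcal O=K\cap\mathcal O^*$.

*Step 2: A derivation.* By (1), the formula $D(p(\xi))=\nabla p(\xi)\cdot r$ is well defined on $\mathbb R[\xi]$. It extends by the quotient rule to a derivation $D:K\to\mathbb R^*$ that vanishes on $\mathbb R$.

We have $\lambda D\sigma=\varepsilon\,\sigma\circ f(\sigma)\in K^d$, so $\lambda D$ maps $\mathbb R(\sigma)$ into $K$. Because $f$ and $\rho$ are semialgebraic, $K$ is algebraic over $\mathbb R(\sigma)$. Differentiating minimal polynomials shows that $\lambda D$ maps all of $K$ into $K$.

*Step 3: The axioms.* Let $h\in K$ with $0<|h|\le1$. Write $h=p(\xi)/q(\xi)$ and $\ell=\ln(1/|h|)$. By (2),

$$\min\{\ell,M\}-N\le-Dh/h\le\ell+N.\tag{7}$$

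Hence $|Dh|\le e^{-\ell}(\ell+N)\le N$. If instead $h\in\mathcal O$ and $|h|>1$, then $Dh=-h^2D(1/h)\in\mathcal O^*$. Thus $D(\mathcal O)\subset\mathcal O^*$.

Next let $0\ne g\prec1$. Since $\mathcal O^*$ is closed under exponentiation, $\ln(1/|g|)>\mathcal O^*$. So (7) gives $-Dg/g>\mathcal O^*$. Taking $g=1/h$ yields the first condition in (6) for the derivation $\lambda D$. Together with $D(\mathcal O)\subset\mathcal O^*$, the same inequality yields the second. So $K$ is a pre-$H$-field.

*Step 4: Transfer.* The element $\tau=1/\rho(\sigma)$ of $K$ satisfies $\tau\ge M>\mathcal O$. Divide the derivation $\lambda D$ by the positive element $\lambda D\tau$, so that $\tau'=1$. Then $K$ contains a solution $(x,y,z,h)$ of the system

$$(x,y,z)\in Z,\quad x\in Y,\quad z>0,\quad z'=-z^2,\quad h>0,\quad x'=\varepsilon h\,(x\circ y).$$

By Lemma 2, so does a maximal Hardy field. Its germs satisfy these relations for all $t\ge t_0$, for some $t_0$. They give $\rho(x(t))=z(t)=1/(t+c)$ for a constant $c$.

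Bounded germs in a Hardy field are eventually monotone. So $x(t)$ converges, and its limit lies in $A$. Every real polynomial in $x(t)$ has eventually constant sign. Finally,

$$x(t)=\sigma(\varepsilon s(t),x(t_0)),\qquad s(t)=\int_{t_0}^th.$$

If $s$ were bounded, the orbit of $x(t_0)\notin A$ would meet $A$ in finite time, contrary to invariance. So $s(t)\to\infty$, and $\sigma^o=x(t_0)$ is as required. *Q.E.D.*

PROOF OF PROPOSITION 3: Put $u=a-w$ and $v=b-w$. Near $e$, the dynamics in $\Gamma^-$ with positive speeds are the systems

$$\dot a=\alpha_1v,\qquad\dot b=-\alpha_2u,\qquad\dot w=\alpha_3wa\tag{8}$$

with positive coefficients $\alpha_i$. We first choose smooth positive coefficients on the whole half-space $w\ge0$ such that the forward orbits from some neighborhood of the origin stay in one bounded set. These orbits will follow the axis $u=v=0$, be lifted quickly away from it, and land in a trapping annulus.

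*Step 1: Horizontal motion.* Use polar coordinates $(u,v)=(r\cos\theta,r\sin\theta)$, and put

$$m_\pm=r\exp\big(\pm\tfrac1{16}\sin4\theta\big).$$

For $r>0$ these functions are smooth, and $|\partial m_\pm/\partial w|\le2$ at fixed $(a,b)$. On the half-line $a=b=1$, $w>1$, both equal $\sqrt2(w-1)$.

For small $\delta>0$ let $\epsilon=\delta/8$. Define the column

$$Q=\{|a-1|\le\delta,\ |b-1|\le\delta,\ 1\le w\le101\},$$

and let $Q'$ be its open $\epsilon$-neighborhood. Fix $\delta<1/10$ so small that:

- $120<m_\pm<160$ on the top of $Q$;
- $a>0$, $r<150$, and $w<102$ on $Q'$;
- $\partial m_-/\partial w>0$ on $Q'\cap\{m_-=120\}$.

Choose a smooth function $c(r)\in[-1,1]$ that equals $0$ near $r=0$, equals $1$ on $[\epsilon/2,1]\cup[150,171]$, and equals $-1$ on $[112,128]$. Put

$$\alpha_1=1-c(r)\cos^2\theta\sin2\theta,\qquad\alpha_2=1+c(r)\sin^2\theta\sin2\theta.$$

Both are smooth and positive. With $w$ held fixed, they give $\dot\theta=-1$ and $\dot r/r=-c(1-\cos4\theta)/4$. Therefore, in the full system,

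$$\dot m_\pm=\mp\frac{m_\pm}4+\frac{\partial m_\pm}{\partial w}\,\dot w\qquad\text{where }c=\pm1.\tag{9}$$

*Step 2: The trap.* Let $\psi\ge0$ be smooth, equal to one on $Q$, and zero outside $Q'$. Put

$$\alpha_3=\eta\exp(-\mu a)+\nu\psi,$$

with positive constants $\mu,\eta,\nu$ to be chosen in that order. Let $\kappa(\theta)$ be smooth and $2\pi$-periodic, with $\kappa'\ge1$ wherever $\cos\theta\ge-0.99$. For $\eta\max|\kappa|\le1$ define

$$T=\{m_-\ge120,\ \ m_+\le160,\ \ w\ge0,\ \ w+\eta\kappa(\theta)\le105\}.$$

We check that $T$ is positively invariant. The plane $w=0$ is invariant.

On the lid of $T$ we have $104\le w\le106$, $r\ge112$, and $\psi=0$. There

$$\frac{d}{dt}\big(w+\eta\kappa(\theta)\big)=\eta\big[wa\exp(-\mu a)-\kappa'(\theta)\big]+O(\eta^2).$$

The first term in the bracket never exceeds $106/\mu$. Where $\cos\theta\le-0.99$ we have $a=w+r\cos\theta\le-4$, so that term tends uniformly to $-\infty$ as $\mu\to\infty$. Fix $\mu$ so large that the bracket is at most $-1/2$ on the whole lid. The derivative is then negative for small $\eta$.

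On the outer wall $m_+=160$ we have $c=1$ and $\psi=0$. By (9), $\dot m_+=-40+O(\eta)$.

On the inner wall $m_-=120$ we have $c=-1$, and the term containing $\psi$ contributes nonnegatively to (9). So $\dot m_-\ge30-O(\eta)$, uniformly in $\nu$.

Thus, for small $\eta$, the set $T$ is positively invariant whatever $\nu$ is.

*Step 3: Orbits from near the origin.* Decrease $\eta$ so that $\dot m_+<0$ on $\{m_+=\epsilon,\ w\le1-\epsilon\}$. This is possible by (9), since $\psi=0$ there. An orbit starting in $\{m_+\le\epsilon,\ w\le1/2\}$ then keeps $m_+\le\epsilon$ until $w$ reaches $1-\epsilon$, if it ever does.

While $1-\epsilon\le w\le1$ and $m_+\le4\epsilon$, we have $a>0$, so $w$ increases. In this region (9) gives $\dot m_+\le2\dot w$ whenever $m_+\ge\epsilon$. So $m_+\le3\epsilon$ until $w=1$.

If the orbit reaches $w=1$, then $|a-1|$ and $|b-1|$ are at most $4\epsilon=\delta/2$ at that time. In $Q$ the horizontal speeds are bounded independently of $\nu$, while $\dot w\ge\nu(1-\delta)$. For large $\nu$ the orbit therefore reaches the top of $Q$, which lies in $T$.

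All these orbits thus stay in one bounded set. Writing $z=(a,b,w)$, we obtain $0<r_0<r_1$ such that no solution of (8) passes from $\|z\|=r_0$ to $\|z\|=r_1$.

*Step 4: Rescaling.* For $s>0$, the coefficients $\alpha_1(z/s)$, $\alpha_2(z/s)$, and $\alpha_3(z/s)/s$ have the same property for the shell $sr_0\le\|z\|\le sr_1$. Choose small $s_j\downarrow0$ such that these shells are disjoint. By a partition of unity there are smooth positive speeds $\bar\omega_i$ on $\Delta\setminus\{e\}$ that produce the rescaled coefficients on each shell.

Let $\{\varphi_j\}$ be a smooth, locally finite partition of unity on $\Delta\setminus\{e\}$ with compact supports. Choose $c_j>0$ with $c_j\|\varphi_j\bar\omega_i\|_{C^j}\le2^{-j}$ for all $i$, and put

$$\omega_i=\bar\omega_i\sum_jc_j\varphi_j,\qquad\omega_i(e)=0.$$

These functions are $C^\infty$ on $\Delta$. The resulting dynamics are aggregate monotonic, because the speeds are positive away from $e$ and all players are indifferent at $e$.

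The common factor $\sum_jc_j\varphi_j$ only reparametrizes time. So in $\Gamma^-$ no solution crosses any of the shells outward, which proves (a). The flow in $\Gamma^+$ is the time reversal of that flow. No solution crosses a shell inward, so no solution other than the constant one converges to $e$. Since $e$ is the only equilibrium and is not interior, Proposition 1(a) gives (b). *Q.E.D.*
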